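# A Short Proof of the Adversarial Max-Following Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-following combines several base policies by acting, in each state, like the one with the largest estimated value. Sengupta, Mhammedi and Marinov showed that an online version has regret $O(H^3K\sqrt{T\log|\mathcal V|}/\beta)$ against the worst $\beta$-approximate max-following policy, even when an adversary picks the initial states. We give a simpler proof for the same algorithm, benchmark and oracle assumption. It follows a single prediction error per episode, and uses neither the performance difference lemma nor Freedman's inequality. The bound in expectation takes a coupling and the expansion of a square. One application of Hoeffding's lemma gives the high-probability bound. All constants are explicit, and the constant in expectation is best possible under the oracle assumption.

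## 1 Introduction

In reinforcement learning (RL) with a large state space, an optimal policy is often out of reach, while a few reasonable policies may already be available. Max-following tries to improve on them using only regression on their value functions. Hussing et al. [2024] analyzed this approach for a fixed distribution of initial states. Sengupta et al. [2025] allowed an adversary to choose those states. Their main result, Theorem 5.1 (restated as Theorem A.1), bounds the regret of their algorithm by

$$
HT\varepsilon+\frac{H^5K^2\log|\mathcal V|}{\eta\beta^2\varepsilon}. \tag{$\star$}
$$

Here $T$ is the number of episodes, $H$ the horizon, $K$ the number of base policies and $\varepsilon$ the exploration probability. The benchmark has slack $\beta$, the regression class is $\mathcal V$, and $\eta$ is a mixability constant.

This note reproves that theorem. The idea is that the learner's greedy policy behaves exactly like a benchmark policy until it misranks two base policies by more than $\beta$. On a trajectory where this happens, the squared errors of the $HK$ value predictions add up to more than $\beta^2/2$. An exploration episode tests one of these predictions at random, and the oracle can afford only a bounded total error on its tests.

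The printed theorem has no probability qualifier, and its proof argues with high probability without recording constants or a confidence level. We make both explicit and show that neither can be omitted for a general oracle. For Vovk's algorithm, which is the oracle Sengupta et al. cite, we obtain $(\star)$ in expectation with its printed constant.

## 2 Related Work

Cheng et al. [2020] and Liu et al. [2023] improve on several base policies with policy-gradient methods and a different benchmark. The benchmark used here is due to Hussing et al. [2024]. Exploration by switching to a reference policy at a random step appears in Ross and Bagnell [2014].

The only earlier proof of $(\star)$ that we know is in Appendix A of Sengupta et al. [2025]. It introduces a population loss for each of the $HK$ regression problems and passes from observed to population losses with Freedman's inequality. Carried out in full, that step requires bounding a conditional variance and absorbing it into the mean, as in Foster and Rakhlin [2020]. The proof then builds a comparator from the event that all estimates are accurate. It expands the regret in the comparator's $Q$-functions by the performance difference lemma, and bounds the probability of an inaccurate estimate at each layer.

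We keep their plan of charging regret to square loss and simplify both halves. On the control side, one event per trajectory replaces the $Q$-function expansion and the accuracy events. On the statistical side, one scalar sequence replaces the population losses, and no variance is computed. Dropping the accuracy events also avoids a small slip: estimates accurate to within $\beta$ certify only that their comparator is $2\beta$-approximate.

The individual devices are known, and our contribution is the shorter route through them.

- Comparing two policies up to their first disagreement is familiar from imitation learning [Ross and Bagnell, 2010]. Hussing et al. [2024, Theorem 3.1] use it for max-following, with bad states defined by estimation accuracy.
- Charging a greedy error to just the chosen and the best alternative is standard for $\varepsilon$-greedy contextual bandits [Foster and Rakhlin, 2023].
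- Exponential moments of the excess square loss are used by Vovk [2007] and Russo and Van Roy [2014], among others.

## 3 Background

Fix a Markov decision process with state space $\mathcal X$, action space $\mathcal A$, horizon $H$ and rewards in $[0,1]$. A policy is a sequence of maps $\pi_h:\mathcal X\to\Delta(\mathcal A)$ for $h\in[H]$. Its value function is

$$
V_h^\pi(x)=\mathbb E^\pi\Big[\sum_{s=h}^H r_s\,\Big|\,x_h=x\Big]\in[0,H].
$$

The policy $\pi\circ_h\pi'$ uses $\pi$ before step $h$ and $\pi'$ from step $h$ onward. We are given a set $\Pi_{\mathsf{Base}}$ of $K$ policies. All functions are assumed measurable.

**Definition 3.1** (Benchmark; Hussing et al. [2024]). A base policy $\pi$ is *$\beta$-good* at $(h,x)$ if

$$
V_h^\pi(x)\ge\max_{\pi'\in\Pi_{\mathsf{Base}}}V_h^{\pi'}(x)-\beta.
$$

The class $\Pi_{\mathsf{Bench}}(\beta)$ consists of the policies that, at every $(h,x)$, use the action distribution of some base policy that is $\beta$-good there.

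**Online RL framework.** In episode $t$, an adversary who may see the entire past chooses $x_1^{(t)}$. The learner then executes a policy $\tilde\pi^{(t)}$, which may be a mixture. The regret is

$$
\mathrm{Reg}_T=\sum_{t=1}^T\Big(\inf_{\pi\in\Pi_{\mathsf{Bench}}(\beta)}V_1^\pi(x_1^{(t)})-V_1^{\tilde\pi^{(t)}}(x_1^{(t)})\Big).
$$

**Online learning guarantee.** The learner keeps one copy of a regression oracle for each $(h,\pi)\in[H]\times\Pi_{\mathsf{Base}}$. Before episode $t$, this copy outputs $\widehat V_{h,\pi}^{(t)}:\mathcal X\to[0,H]$. In some set $I_{h,\pi}\subseteq[T]$ of episodes, it then receives an example $(x^{(t)},y_t)\in\mathcal X\times[0,H]$. We assume that, for every sequence of examples,

$$
\sum_{t\in I_{h,\pi}}\Big[\big(\widehat V_{h,\pi}^{(t)}(x^{(t)})-y_t\big)^2-\big(V_h^\pi(x^{(t)})-y_t\big)^2\Big]\le R. \tag{1}
$$

With $R=H^2\log|\mathcal V|/\eta$, this is the oracle guarantee of Sengupta et al. [2025, Eq. (1)], who give $\eta=1/2$ for the square loss.

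The outputs need not belong to $\mathcal V$. Restricting their range loses nothing: clipping to $[0,H]$ cannot increase the loss, and a largest prediction remains a largest prediction after clipping.

## 4 Algorithm

We restate the algorithm with $\varepsilon\in(0,1]$ as a parameter, as it is in $(\star)$. The *greedy policy* $\widehat\pi^{(t)}$ acts at $(h,x)$ like a base policy maximizing $\widehat V_{h,\pi}^{(t)}(x)$. Ties are broken by any rule fixed before the episode. The one exception is $\widehat\pi^{(1)}$, which the original algorithm sets to the uniform policy.

**Algorithm 1** (AdversarialMaxIteration; Sengupta et al. [2025]). For $t=1,\dots,T$:

1. Receive $x_1^{(t)}$, then toss a fresh coin with heads probability $\varepsilon$.
2. On tails, execute $\widehat\pi^{(t)}$.
3. On heads, *explore*. Draw $(h,\pi)$ uniformly from $[H]\times\Pi_{\mathsf{Base}}$ and execute $\widehat\pi^{(t)}\circ_h\pi$. Give copy $(h,\pi)$ the example $(x_h^{(t)},y_t)$, where $y_t=\sum_{s=h}^H r_s^{(t)}$.

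## 5 Theoretical Results

**Theorem 5.1** (Regret bound). *Assume (1), and let $\beta>0$ and $\varepsilon\in(0,1]$. Against any adversary, Algorithm 1 satisfies*

$$
\mathbb E[\mathrm{Reg}_T]\le H+HT\varepsilon+\frac{2H^3K^2R}{\beta^2\varepsilon}. \tag{2}
$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathrm{Reg}_T\le H+HT\varepsilon+\frac{4H^3K^2R+8H^4K\log(1/\delta)}{\beta^2\varepsilon}. \tag{3}
$$

*If regret is measured with $\widehat\pi^{(t)}$ in place of $\tilde\pi^{(t)}$, both bounds hold without the term $HT\varepsilon$.*

The proof is in Appendix A. When $R=H^2\log|\mathcal V|/\eta$, the quantity $H^3K^2R/(\beta^2\varepsilon)$ is exactly the second term of $(\star)$. The additive $H$ pays for the uniform first policy, and disappears if that policy is also greedy.

**Corollary 5.2** (Tuned rate and printed constant). *Let $|\mathcal V|\ge2$ and $\beta\le H$. (Larger $\beta$ gives the same benchmark as $\beta=H$.)*

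*(a) Let $R=H^2\log|\mathcal V|/\eta$, and set*

$$
S=\frac{H^3K}{\beta}\sqrt{\frac{T\log|\mathcal V|}{\eta}},\qquad \varepsilon=\min\Big\{1,\frac{S}{HT}\Big\}.
$$

*Then $\mathbb E[\mathrm{Reg}_T]\le H+3S$, and with probability at least $1-\delta$,*

$$
\mathrm{Reg}_T\le H+\Big(5+\frac{8\eta\log(1/\delta)}{HK\log|\mathcal V|}\Big)S.
$$

*For constant $\eta$ and $\log(1/\delta)=O(HK\log|\mathcal V|)$, both bounds are $O(H^3K\sqrt{T\log|\mathcal V|}/\beta)$.*

*(b) Let $K\ge2$, and let the oracle be Vovk's aggregating algorithm over a finite class $\mathcal V$ of $[0,H]$-valued functions containing every base value function $V_h^\pi$. Then, for every $\varepsilon$, the expected regret is at most $(\star)$ with $\eta=1/2$. With probability at least $1-\delta$, the regret exceeds that expression by at most $H+8H^4K\log(1/\delta)/(\beta^2\varepsilon)$.*

Both parts are substitutions into Theorem 5.1, carried out at the end of Appendix A.

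### 5.1 Lower bound

The next result explains why Theorem 5.1 has a constant and a probability qualifier that $(\star)$ does not display. It plays no part in the upper bound.

**Proposition 5.3.** *Consider oracles that satisfy (1) with $R=2H^2\log|\mathcal V|$ and have outputs in $\mathcal V$. The factor $2$ in (2) cannot be replaced by a smaller absolute constant. Moreover, no constant multiple of $(\star)$ bounds the regret almost surely.*

Appendix B proves this with a two-armed bandit whose oracle keeps the arms tied for as long as (1) allows.

## 6 Conclusion and Future Work

The regret bound rests on two facts. Leaving the benchmark class forces a squared error above $\beta^2/2$ along the trajectory, and exploration samples that error uniformly. Proposition 5.3 concerns only Algorithm 1. We have not addressed whether adaptive exploration can narrow the gap between the upper and lower bounds of Sengupta et al. [2025].

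## A Upper Bound Proof

For (3) only, we use Hoeffding's lemma [Hoeffding, 1963]: if $\xi$ has mean zero and lies in an interval of length $H$, then $\mathbb E e^{s\xi}\le e^{s^2H^2/8}$ for all real $s$.

**Proof of Theorem 5.1.** Let $\mathbb E_t$ condition on everything before the coin toss of episode $t$, including $x_1^{(t)}$. If the episode explores $(h,\pi)$, define the tested error and the noise by

$$
d_t=\widehat V_{h,\pi}^{(t)}(x_h^{(t)})-V_h^\pi(x_h^{(t)}),\qquad \xi_t=y_t-V_h^\pi(x_h^{(t)}).
$$

Otherwise set $d_t=\xi_t=0$. Let $\mu_t=\mathbb E_t[d_t^2]$.

**Mistakes are tested.** Fix $t\ge2$, condition as in $\mathbb E_t$, and write $e_{h,\pi}=\widehat V_{h,\pi}^{(t)}-V_h^\pi$. Call $(h,x)$ a *mistake* if the greedy choice there is not $\beta$-good. Let $p_t$ be the probability that a trajectory of $\widehat\pi^{(t)}$ from $x_1^{(t)}$ contains a mistake.

Replacing the greedy choice at every mistake by a base policy of largest true value gives a member of $\Pi_{\mathsf{Bench}}(\beta)$. Run it and $\widehat\pi^{(t)}$ with the same randomness. Their returns lie in $[0,H]$ and coincide unless the greedy trajectory contains a mistake. Hence

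$$
\inf_{\pi\in\Pi_{\mathsf{Bench}}(\beta)}V_1^\pi(x_1^{(t)})-V_1^{\widehat\pi^{(t)}}(x_1^{(t)})\le Hp_t. \tag{4}
$$

At a mistake $(h,x)$, the chosen policy $\pi$ has an estimate at least that of some $\pi'$ whose true value is larger by more than $\beta$. So $e_{h,\pi}(x)-e_{h,\pi'}(x)>\beta$, which forces $e_{h,\pi}(x)^2+e_{h,\pi'}(x)^2>\beta^2/2$. Each pair $(h,\pi)$ is explored with probability $\varepsilon/(HK)$, and switching policies at step $h$ does not change the law of $x_h$. Therefore

$$
\mu_t=\frac{\varepsilon}{HK}\,\mathbb E^{\widehat\pi^{(t)}}\Big[\sum_{h,\pi}e_{h,\pi}(x_h)^2\,\Big|\,x_1=x_1^{(t)}\Big]\ge\frac{\varepsilon\beta^2}{2HK}\,p_t. \tag{5}
$$

The first episode costs at most $H$. Executing $\tilde\pi^{(t)}$ instead of $\widehat\pi^{(t)}$ costs at most $H\varepsilon$ per episode, and this term is absent when regret is measured with $\widehat\pi^{(t)}$. Thus (4) and (5) give

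$$
\mathrm{Reg}_T\le H+HT\varepsilon+\frac{2H^2K}{\beta^2\varepsilon}\sum_{t=1}^T\mu_t. \tag{6}
$$

**The oracle pays for the tests.** The excess square loss in episode $t$ is

$$
Z_t=(d_t-\xi_t)^2-\xi_t^2=d_t^2-2d_t\xi_t.
$$

Summing (1) over the $HK$ copies gives $\sum_tZ_t\le HKR$.

Let $\mathbb E_t'$ condition also on the coin and, if the episode explores, on $(h,\pi,x_h^{(t)})$. This fixes $d_t$. By the definition of $V_h^\pi$, the noise $\xi_t$ then has mean zero and lies in an interval of length $H$. So $\mathbb E_tZ_t=\mu_t$, and $\mathbb E\sum_t\mu_t\le HKR$. With (6), this proves (2).

**High probability.** Hoeffding's lemma with $s=d_t/H^2$ gives

$$
\mathbb E_t'\,e^{-Z_t/(2H^2)}\le e^{-3d_t^2/(8H^2)}\le1-\frac{d_t^2}{4H^2}.
$$

The last step uses $|d_t|\le H$ and $e^{-3u/8}\le1-u/4$ on $[0,1]$, which holds at the endpoints and hence throughout by convexity. Averaging gives

$$
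\mathbb E_t\,e^{-Z_t/(2H^2)}\le 1-\frac{\mu_t}{4H^2}\le e^{-\mu_t/(4H^2)}.
$$

By successive conditioning, $\mathbb E\exp\big(\sum_t(\mu_t-2Z_t)/(4H^2)\big)\le1$. Markov's inequality now shows that, with probability at least $1-\delta$,

$$
\sum_t\mu_t\le2\sum_tZ_t+4H^2\log(1/\delta)\le2HKR+4H^2\log(1/\delta).
$$

With (6), this proves (3). ∎

**Proof of Corollary 5.2.** (a) If $S\ge HT$, use $\mathrm{Reg}_T\le HT$. Otherwise $HT\varepsilon=H^3K^2R/(\beta^2\varepsilon)=S$, and we substitute into (2) and (3).

(b) For $N$ experts, with predictions and labels in $[0,H]$, the aggregating algorithm has square-loss regret at most $(H^2/2)\log N$ against every expert, on every sequence [Vovk, 1990; see Korotin et al., 2021, Section 1 and Example 1, for this form]. Thus (1) holds with $R=(H^2/2)\log|\mathcal V|$.

Put $U=H^5K^2\log|\mathcal V|/(\beta^2\varepsilon)$, so that $(\star)$ with $\eta=1/2$ equals $HT\varepsilon+2U$. The right side of (2) is $H+HT\varepsilon+U$, and $U\ge4H^3\log2\ge H$. The right side of (3) is $H+HT\varepsilon+2U+8H^4K\log(1/\delta)/(\beta^2\varepsilon)$. ∎

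## B Lower Bound Proof

**Proof of Proposition 5.3.** Take $H=1$, one state, and two actions with rewards $1$ and $0$. Each of the $K=2$ base policies plays one of the actions. For $\beta\in(0,1)$ the benchmark value is $1$, so every episode has nonnegative regret.

Let $\mathcal V\subset[0,1]$ be a finite set of constants containing $0$, $1/2$ and $1$. Put $R=2\log|\mathcal V|$ and $n=\lfloor4R\rfloor$. Each oracle copy predicts $1/2$ until it has received $n$ examples, and predicts the true value afterward. Its excess loss is at most $n/4\le R$ for any labels in $[0,1]$, so (1) holds.

Break ties toward the action with reward $0$. If both copies receive fewer than $n$ examples, the greedy policy plays that action in episodes $2,\dots,T$. On this event,

$$
\mathrm{Reg}_T\ge(1-\varepsilon)(T-1). \tag{7}
$$

**The constant.** Fix $\beta$, set $\varepsilon=1/n$ and $T=\lfloor2\beta n^2\rfloor$, and let $|\mathcal V|\to\infty$. The number of examples given to each copy is binomial, with mean and variance at most $\beta n$. By Chebyshev's inequality, both numbers are below $n$ with probability $1-o(1)$. So (7) gives $\mathbb E[\mathrm{Reg}_T]\ge(2\beta-o(1))n^2$.

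With $c$ in place of $2$, the right side of (2) is $(c/\beta^2+o(1))n^2$. Hence $c\ge2\beta^3$ for every $\beta<1$, and so $c\ge2$.

**The probability qualifier.** Fix $\mathcal V$ and $\beta$, and set $\varepsilon=T^{-1/2}$ with $T\ge2$. With probability $(1-\varepsilon)^T>0$, no episode explores. Then (7) gives regret $(1-o(1))T$, whereas $(\star)$ is $O(\sqrt T)$. ∎
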